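# Factored Action Spaces in Off-Policy Evaluation: A Corrected Variance Guarantee with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When an action is a combination of sub-actions, off-policy evaluation can weight each component of the reward by the importance ratio of its own sub-action. Rebello, Tang, Wiens and Parbhoo (2023) state that these "decomposed" importance sampling (IS) estimators are unbiased and, under certain covariance conditions, have no more variance than the standard ones. We show that **the variance theorem is false as stated, so it has no proof at full strength**. One two-step example satisfies all its hypotheses and violates all three of its inequalities at every sample size. We then give short proofs of what is true. A single conditional expectation yields the unbiasedness theorem in full, together with an exact formula for the variance gap. The formula restores the two unweighted inequalities once the covariance condition is imposed on importance-weighted rewards. For the self-normalised estimator we obtain an asymptotic comparison.

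## 1. Introduction

Off-policy evaluation (OPE) estimates the value of one policy from episodes generated by another. Importance sampling does this without bias, but its weights are products of many ratios and can be very noisy. If each action has $D$ components, the product runs over components as well as over time.

Rebello et al. (2023) address this by giving each sub-reward only the ratios of its own component. Their Theorem 2 says that the resulting versions of IS and per-decision IS (PDIS) are unbiased. Their main result, Theorem 3, says that decomposition does not increase the variance of IS, PDIS or per-decision weighted IS (PDWIS). Its proof expands both variances and compares them term by term, first for $D=2$ and then in general.

In this paper, we replace the expansion with one observation: each decomposed term is a conditional expectation of the corresponding standard term. Conditioning lowers the variance of every term. It also removes the covariances between terms, which is a loss when those covariances are negative. The published hypotheses do not exclude this case. We make three contributions:

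- We refute all three variance inequalities. Each can fail even in the bandit used in the original experiments.
- We prove unbiasedness and an exact variance identity in a few lines, for IS and PDIS together and for every $D$ and initial distribution. The corrected variance theorem follows at once.
- We derive checkable sufficient conditions, an asymptotic result for PDWIS, and a modified estimator whose guarantee needs no covariance condition.

## 2. Related Work

**Conditional Importance Sampling.** Viewing a reduced importance weight as a conditional expectation is an established idea. Rowland et al. (2020) use it to compare PDIS with IS one term at a time. The closest work to ours is Liu, Bacon and Brunskill (2020), who show that termwise conditioning can increase the variance of a sum. Our identity is the calculation behind their Lemma 2, applied across factors instead of time steps. Across factors the conditional expectations are independent given the initial state, so their covariances disappear. Our bandit counterexample for IS has the same mechanism as their two-step examples.

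**Factored Actions and Product Structure.** The factorisation conditions are due to Tang et al. (2022), and the decomposed estimators to Rebello et al. (2023). We know of no other proof, and no earlier correction, of the latter's variance theorem. A one-step relative of these estimators is the item-position estimator of Li et al. (2018).

Our supplementary results use three further known ideas. The first is projection onto sums of independent variables (Hájek, 1968). The second is linearisation of a self-normalised estimator, which turns normalisation into an additive baseline (see, e.g., Jeunen and Gupta, 2026). The third is product-form estimation (Kuntz et al., 2022). All the facts we need from these works are proved below.

## 3. Preliminaries

**Markov Decision Processes.** We consider a discrete MDP with steps $t=0,\dots,T$, discount $\gamma\in[0,1]$, rewards $r_t=r(s_t,a_t)$ and an arbitrary distribution of the initial state $s_0$. We assume that the moments we take are finite, which is automatic for finite state and action spaces.

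**Off-Policy Evaluation.** We observe $N$ independent episodes from a stationary behaviour policy $\pi_b$. For a stationary evaluation policy $\pi_e$, the target is
$$Q_{\pi_e}=\mathbb E_{\pi_e}\Big[\sum_t\gamma^t r_t\Big],$$
as in Appendix C of Rebello et al. Unmarked $\mathbb E$, $\mathbb V$ and $\operatorname{Cov}$ refer to $\pi_b$. A bar denotes an average over the $N$ episodes.

**Factored Action Spaces.** An action is a vector $a=(a^1,\dots,a^D)$, and a state has abstractions $\phi(s)=(z^1,\dots,z^D)$. The following is assumed throughout.

**Assumption 1** (Factorisation and Coverage). There are sub-transitions $p^d$, sub-rewards $r^d$ and, for $\pi\in\{\pi_b,\pi_e\}$, sub-policies $\pi^d$ such that
$$\Pr(\phi(s')=z'\mid s,a)=\prod_d p^d(z'^d\mid z^d,a^d),$$
$$r(s,a)=\sum_d r^d(z^d,a^d),\qquad \pi(a\mid s)=\prod_d\pi^d(a^d\mid z^d).$$
Moreover, $\pi_e^d$ vanishes wherever $\pi_b^d$ does.

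For a single episode, write
$$\tau^d=(z_t^d,a_t^d)_{t=0}^T,\qquad r_t^d=r^d(z_t^d,a_t^d),\qquad \rho^d_{0:t}=\prod_{u=0}^t\frac{\pi_e^d(a_u^d\mid z_u^d)}{\pi_b^d(a_u^d\mid z_u^d)}.$$

The next assumption collects Assumptions 3 and 4 of Rebello et al. None of our positive results uses it.

**Assumption 2** (Published Covariance Conditions). For all $d\ne d'$ and $t\ne t'$,
$$\operatorname{Cov}(r_t^d,r_{t'}^{d'})\ge0,\qquad \operatorname{Cov}(\rho^d_{0:T},\rho^{d'}_{0:T})=0,\qquad \operatorname{Cov}(r_t^d,\rho^{d'}_{0:T})=0,\tag{1}$$
$$\operatorname{Cov}(\rho^d_{0:t},\rho^d_{0:t'})\ge0.\tag{2}$$

## 4. Method

We treat IS and PDIS together by giving their weights a common name.

**Definition 1** (IS, PDIS and their Decomposed Versions). Let $w_t^d=\rho^d_{0:T}$ for IS and $w_t^d=\rho^d_{0:t}$ for PDIS. Put $w_t=\prod_d w_t^d$ and
$$X_d=\sum_t\gamma^t w_t^d r_t^d,\qquad Y_d=\sum_t\gamma^t w_t r_t^d,\qquad X=\sum_dX_d,\qquad Y=\sum_dY_d.$$
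The standard estimator is $\bar Y$, and the decomposed estimator is $\bar X$.

**Definition 2** (PDWIS and its Decomposed Version). With the PDIS weights, let $B=\sum_t\gamma^tw_t$ and $B_d=\sum_t\gamma^tw_t^d$. With the convention $0/0=0$,
$$\hat Q^{PDWIS}=\frac{\bar Y}{\bar B},\qquad \hat Q^{DecPDWIS}=\sum_d\frac{\bar X_d}{\bar B_d}.$$

Theorem 3 of Rebello et al. asserts that Assumption 1 and (1) imply $\mathbb V[\bar X]\le\mathbb V[\bar Y]$ for IS and PDIS. With (2) added, it also asserts $\mathbb V[\hat Q^{DecPDWIS}]\le\mathbb V[\hat Q^{PDWIS}]$.

Our analysis rests on the following lemma.

**Lemma 1.** *Given $s_0$, the sub-trajectories $\tau^1,\dots,\tau^D$ are independent, and*
$$\mathbb E[w_t^d\mid s_0]=1,\qquad \mathbb E[w_t^dr_t^d\mid s_0]=\mathbb E_{\pi_e}[r_t^d\mid s_0].\tag{3}$$
*Consequently,*
$$\mathbb E[Y_d\mid s_0,\tau^d]=X_d.\tag{4}$$

**Theorem 1** (Zero Bias). *The decomposed IS and PDIS estimators are unbiased for $Q_{\pi_e}$.*

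*Proof Sketch.* The law of the sub-trajectories is a product, and (3) is a change of measure in one factor. Summing (3) gives the theorem. Appendix A proves both statements.

**Theorem 2** (Failure of the Published Guarantee). *There is a finite MDP, with policies of full support, that satisfies Assumptions 1 and 2 and has the following property. For every $N\ge1$, each of the three decomposed estimators has strictly larger variance than its standard version.*

*Proof Sketch.* Choose two sub-rewards that cancel. They still cancel under a shared weight, but not under separate weights. The full proof is Finding 1 in Section 6.

The published argument breaks in its Appendix D.1.1. There, nonnegative covariance of two sub-rewards is taken to persist when both are multiplied by the same importance weight. Finding 2 shows that it need not. The PDWIS argument, in its Appendix D.3, also replaces moments of a ratio by ratios of moments.

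To state the correction, put $C(U,W)=\mathbb E[\operatorname{Cov}(U,W\mid s_0)]$. For a fixed initial state this is the ordinary covariance.

**Theorem 3** (Corrected Variance Guarantee). *For both IS and PDIS, and for every $N$,*
$$N\big(\mathbb V[\bar Y]-\mathbb V[\bar X]\big)=\sum_d\mathbb E\big[(Y_d-X_d)^2\big]+\sum_{d\ne d'}C(Y_d,Y_{d'}),\tag{5}$$
*where the last sum is over ordered pairs. Hence $\mathbb V[\bar X]\le\mathbb V[\bar Y]$ whenever that sum is nonnegative, and in particular whenever*
$$C\big(w_tr_t^d,\;w_{t'}r_{t'}^{d'}\big)\ge0\qquad\text{for all }d\ne d'\text{ and all }t,t'.\tag{6}$$

*Proof Sketch.* Given $s_0$, the $X_d$ are independent, and by (4) each is an orthogonal projection of $Y_d$. Apply Pythagoras' theorem to each factor and add. Appendix B.1 gives the details.

For a fixed initial state, (6) is exactly the property that the published proof tries to deduce and then uses. Since (5) is an identity, it also decides the comparison when (6) fails. Two other sufficient conditions are often easier to check.

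**Proposition 1.** *For IS or PDIS, $\mathbb V[\bar X]\le\mathbb V[\bar Y]$ in each of the following cases.*

*(a) Centred rewards: $\mathbb E_{\pi_e}[r_t^d\mid s_0]=0$ for all $d,t,s_0$. In this case $\mathbb V[Y]-\mathbb V[X]=\mathbb E[(Y-X)^2]$.*

*(b) Poor overlap: all sub-rewards are nonnegative and, for every $s_0$, the numbers $m_d=\mathbb E[(w_0^d)^2\mid s_0]$ satisfy $\sum_dm_d\le\prod_dm_d$. The last inequality holds if every $m_d\ge2$.*

*Proof Sketch.* In (a), $X$ is the Hájek projection of $Y$. Part (b) follows from Cauchy–Schwarz. See Appendix B.2.

For PDWIS, the relevant rewards are centred ones. Let $\Gamma=\sum_t\gamma^t$ and $\mu^d=\mathbb E[X_d]/\Gamma$. Let $X^\circ$ and $Y^\circ$ be the PDIS variables of Definition 1 for the sub-rewards $r^d-\mu^d$.

**Theorem 4** (Weighted Estimators). *If the sub-rewards and weights are bounded, then*
$$N\Gamma^2\big(\mathbb V[\hat Q^{PDWIS}]-\mathbb V[\hat Q^{DecPDWIS}]\big)=\mathbb V[Y^\circ]-\mathbb V[X^\circ]+O(N^{-1/2}).$$
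*The limit is nonnegative if the centred sub-rewards satisfy (6). It is also nonnegative if each $\mathbb E_{\pi_e}[r_t^d\mid s_0]$ is constant in $t$ and $s_0$, as in every one-step problem with a fixed initial state.*

*Proof Sketch.* Linearise each ratio, then apply Theorem 3 or Proposition 1(a). See Appendix B.3.

One can also repair the estimator instead of the hypothesis. Decomposition replaces the weights of the other factors by their expectation, which is $1$. Using their sample means gives the product-form estimator of Kuntz et al. (2022):
$$\hat Q^\times=\sum_d\sum_t\gamma^t\;\overline{w_t^dr_t^d}\;\prod_{d'\ne d}\overline{w_t^{d'}}.\tag{7}$$
If the initial states differ, we compute (7) within each group of episodes that share $s_0$, and average the results in proportion to group size.

**Proposition 2.** *Under Assumption 1 alone, $\hat Q^\times$ is unbiased and $\mathbb V[\hat Q^\times]\le\mathbb V[\bar Y]$, for both IS and PDIS and every $N$.*

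*Proof Sketch.* The estimator is an average of identically distributed copies of $\bar Y$. See Appendix B.4.

## 5. Setup of the Examples

We study two MDPs by exact calculation. Both have $D=2$, sub-actions in $\{0,1\}$ and a fixed initial state.

**MDP-1.** This is the bandit of Tang et al. (2022), with the default rewards used by Rebello et al. There is a single step, and $r^d=a^d$. IS and PDIS coincide.

**MDP-C.** There are two steps, $\gamma=1$, and the state is $(z^1,z^2)\in\{0,1\}^2$. Episodes start at $(0,0)$, and every action leads to $(1,1)$. The sub-rewards are $r^1=z^1$ and $r^2=-z^2$.

**Policies.** At every state the sub-actions are drawn independently. Each equals $1$ with probability $b$ under $\pi_b$ and with probability $q$ under $\pi_e$, where $0<b,q<1$.

**Validity of the Assumptions.** Assumption 1 holds by construction. The sub-trajectories are independent, so every covariance in (1) is zero. Within a factor, the one-step ratios are independent with mean one. The covariance in (2) therefore equals $\mathbb V[\rho^d_{0:\min(t,t')}]\ge0$. Thus Assumption 2 holds in both MDPs for all $b,q$.

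## 6. Results

**Finding 1.** *In MDP-C, all three published inequalities fail for every $N$.*

Take $b=1/2$ and $q=1/3$. A one-step ratio is $2/3$ for sub-action $1$ and $4/3$ for sub-action $0$, so its second moment is $10/9$.

The total reward is zero at both steps. Hence IS, PDIS and PDWIS are identically zero and have zero variance.

For both decomposed IS and decomposed PDIS, $X=\rho^1_{0:1}-\rho^2_{0:1}$. Therefore
$$\mathbb V[\bar X]=\frac2N\Big(\big(\tfrac{10}9\big)^2-1\Big)=\frac{38}{81N}>0.$$

Decomposed PDWIS equals $U_1-U_2$, where the variables
$$U_d=\overline{\rho^d_{0:1}}\Big/\Big(\overline{\rho^d_{0:0}}+\overline{\rho^d_{0:1}}\Big)$$
are independent. We have $U_d=2/5$ if $a_1^d=1$ in every episode, and $U_d=4/7$ if $a_1^d=0$ in every episode. Both events have positive probability, so the variance is positive. This proves Theorem 2. ∎

**Finding 2.** *Nonnegative rewards do not rescue the IS and PDIS inequalities, which fail in MDP-1.*

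Again take $b=1/2$ and $q=1/3$. Then $X=\frac23(a^1+a^2)$. The variable $Y$ equals $0$ at the action $(0,0)$ and $8/9$ at the other three actions. Hence
$$\mathbb V[\bar X]=\frac{6}{27N}>\frac{4}{27N}=\mathbb V[\bar Y].$$
With $q=0.4$ the single-episode variances are $0.32$ and $0.2304$, a pair that also appears in Table 1 of Liu et al. (2020).

For general $b$ and $q$, independence gives
$$\operatorname{Cov}(Y_1,Y_2)=\prod_{d=1}^2\mathbb E\big[(w_0^d)^2a^d\big]-q^2=q^2\Big(\frac{q^2}{b^2}-1\Big).$$
Thus (6) holds exactly when $q\ge b$, although the unweighted sub-rewards are always uncorrelated. Every policy pair that Rebello et al. list for MDP-1 has $q>b$. Theorem 3 therefore explains the reduction they observed for PDIS in this MDP.

**Finding 3.** *Condition (6) on the original rewards does not rescue the PDWIS inequality.*

Add $1$ to $r^2$ in Finding 1. Both weighted estimators shift by $1$, so the inequality still fails. With the PDIS weights, the only nonzero weighted sub-rewards are now $w_1r_1^1=w_1$ and $w_0r_0^2=w_0$. Their covariance is $\mathbb V[w_0]\ge0$, so (6) holds.

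**Finding 4.** *The asymptotic ordering in Theorem 4 need not hold at a finite sample size.*

In MDP-1, take $b=1/2$ and $N=2$, and let $q\downarrow0$. The law of the data does not depend on $q$, and each self-normalised average tends to the smaller of its two rewards.

Thus $\hat Q^{DecPDWIS}$ tends to a sum of two independent Bernoulli$(1/4)$ variables, with variance $24/64$. The limit of $\hat Q^{PDWIS}$ takes the values $0,1,2$ with probabilities $7/16,8/16,1/16$, and has variance $23/64$. The sample space is finite, so the variances converge. Decomposition therefore strictly increases the variance for all sufficiently small $q>0$.

## 7. Conclusion

Decomposed IS and PDIS are unbiased, but the published hypotheses do not make them less variable than IS and PDIS. Identity (5) gives the exact balance: decomposition discards the noise in irrelevant weights, and it also discards any cancellation between weighted sub-rewards. The guarantee can be restored by assuming (6), or with no covariance assumption by using (7). For PDWIS our positive result is only asymptotic, and we leave open the search for useful finite-sample conditions.

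## Appendix A. Independence and Bias

**Proof of Lemma 1.** Fix $s_0$ and let $\pi$ be either policy. Given the history up to $s_t$, the probability that $a_t=a$ and $\phi(s_{t+1})=z'$ is
$$\prod_d\pi^d(a^d\mid z_t^d)\,p^d(z'^d\mid z_t^d,a^d).$$
This depends on the history only through $\phi(s_t)$. Multiplying over $t$ shows that the $\tau^d$ are independent, and that $\tau^d$ is generated by $\pi^d$ and $p^d$.

Consider steps $0,\dots,k$ of $\tau^d$. The ratio of their probabilities under $\pi_e$ and $\pi_b$ is $\rho^d_{0:k}$, because the transition terms cancel. By coverage, $\mathbb E[\rho^d_{0:k}f]=\mathbb E_{\pi_e}[f]$ for every integrable function $f$ of these steps. Taking $k\in\{t,T\}$ and $f\in\{1,r_t^d\}$ gives (3).

Finally, $\prod_{d'\ne d}w_t^{d'}$ is independent of $\tau^d$ and has mean one. Hence $\mathbb E[w_tr_t^d\mid\tau^d]=w_t^dr_t^d$, which gives (4). ∎

**Proof of Theorem 1.** Multiply the second equation in (3) by $\gamma^t$ and sum over $t$ and $d$. Together with (4), this gives
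$$\mathbb E[Y\mid s_0]=\mathbb E[X\mid s_0]=\mathbb E_{\pi_e}\Big[\sum_t\gamma^tr_t\;\Big|\;s_0\Big].\tag{8}$$
Average over $s_0$. ∎

## Appendix B. Variance Guarantees

### B.1. The Variance Identity

**Proof of Theorem 3.** The left side of (5) is $\mathbb V[Y]-\mathbb V[X]$. By (8) and the law of total variance, this equals $\mathbb E\big[\mathbb V[Y\mid s_0]-\mathbb V[X\mid s_0]\big]$. We may therefore fix $s_0$.

By (4), $Y_d-X_d$ has mean zero and is orthogonal to $X_d$. Thus $\mathbb V[Y_d]=\mathbb V[X_d]+\mathbb E[(Y_d-X_d)^2]$, and
$$\mathbb V[Y]=\sum_d\mathbb V[X_d]+\sum_d\mathbb E[(Y_d-X_d)^2]+\sum_{d\ne d'}\operatorname{Cov}(Y_d,Y_{d'}).$$
The $X_d$ are independent, so the first sum is $\mathbb V[X]$. Averaging over $s_0$ proves (5). By bilinearity, (6) makes every $C(Y_d,Y_{d'})$ nonnegative. ∎

### B.2. Checkable Conditions

**Proof of Proposition 1.** As in Appendix B.1, we may fix $s_0$.

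(a) For $d'\ne d$, independence and (3) give $\mathbb E[X_{d'}\mid\tau^d]=0$ and
$$\mathbb E[Y_{d'}\mid\tau^d]=\sum_t\gamma^tw_t^d\,\mathbb E_{\pi_e}[r_t^{d'}]=0.$$
With (4), it follows that $\mathbb E[Y-X\mid\tau^d]=0$ for every $d$. Hence $Y-X$ has mean zero and is orthogonal to $X$, which proves the claim.

(b) Each one-step ratio has mean one given the past, so $(\rho^d_{0:t})_t$ is a martingale. For either choice of weights, therefore,
$$\mathbb E[w_t^dw_{t'}^d]=\mathbb E\big[(w^d_{\min(t,t')})^2\big]\ge m_d.$$
Put $M=\prod_dm_d$. By independence and nonnegativity of the sub-rewards,
$$\mathbb E[Y_d^2]=\sum_{t,t'}\gamma^{t+t'}\,\mathbb E[w_t^dw_{t'}^dr_t^dr_{t'}^d]\prod_{d'\ne d}\mathbb E[w_t^{d'}w_{t'}^{d'}]\ge\frac M{m_d}\,\mathbb E[X_d^2].$$
Cauchy–Schwarz and $Y_d\ge0$ now give
$$\mathbb E[X^2]\le\Big(\sum_dm_d\Big)\sum_d\frac{\mathbb E[X_d^2]}{m_d}\le\frac{\sum_dm_d}{M}\sum_d\mathbb E[Y_d^2]\le\mathbb E[Y^2].$$
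The means of $X$ and $Y$ agree by (8), so $\mathbb V[X]\le\mathbb V[Y]$. ∎

### B.3. Weighted Estimators

**Proof of Theorem 4.** Let $(A,W)$ be $(Y,B)$ or one of the pairs $(X_d,B_d)$. Lemma 1 gives $\mathbb E[W]=\Gamma$. Put
$$\mu=\frac{\mathbb E[A]}\Gamma,\qquad \varepsilon=\frac{\bar A}{\bar W}-\mu,\qquad L=\frac{\bar A-\mu\bar W}\Gamma,\qquad \delta=1-\frac{\bar W}\Gamma.$$
Then $\varepsilon=L+\varepsilon\delta$. This also holds when $\bar W=0$, since then $\bar A=0$. Substituting the equation into itself gives
$$\varepsilon-L=L\delta+\varepsilon\delta^2.$$

The variable $\varepsilon$ is bounded uniformly in $N$, because $\bar A/\bar W$ is either zero or a weighted average of rewards. Both $L$ and $\delta$ are averages of $N$ independent, bounded, centred variables, so their fourth moments are $O(N^{-2})$. Hence $\|\varepsilon-L\|_2=O(N^{-1})$.

Up to additive constants and errors of $L^2$ norm $O(N^{-1})$, the two weighted estimators therefore equal $\overline{Y^\circ}/\Gamma$ and $\overline{X^\circ}/\Gamma$. These averages have standard deviation $O(N^{-1/2})$, so the errors change the variances by $O(N^{-3/2})$. This proves the expansion.

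The two statements about its sign are Theorem 3 and Proposition 1(a), applied to the sub-rewards $r^d-\mu^d$. In the second case, the constant value of $\mathbb E_{\pi_e}[r_t^d\mid s_0]$ is $\mu^d$, so these sub-rewards are centred as required. ∎

### B.4. The Product-Form Estimator

**Proof of Proposition 2.** Suppose first that all episodes share $s_0$. Write $\tau^{(n),d}$ for sub-trajectory $d$ of episode $n$, and regard $Y$ as a function of $(\tau^1,\dots,\tau^D)$.

By Lemma 1, permuting the episode labels separately within each factor preserves the joint law of the sub-trajectories. Each such reshuffling thus produces a variable with the same law as $\bar Y$. The average over all $(N!)^D$ reshufflings is
$$\frac1{N^D}\sum_{n_1,\dots,n_D}Y\big(\tau^{(n_1),1},\dots,\tau^{(n_D),D}\big).$$
This equals (7), because each summand of $Y$ is a product over factors. The average has the same mean as $\bar Y$ and, by convexity, no larger second moment.

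In general, condition on the initial states and permute only within groups that share $s_0$. The same two conclusions hold conditionally. Taking expectations and using (8) completes the proof. ∎
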